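# A Short Convergence Proof for the Penalized Local MM Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Chouzenoux, Martin and Pesquet proposed to solve differentiable constrained problems in $\mathbb R^N$ by running a local Majorization-Minimization (MM) subspace algorithm inside an inexact exterior penalty loop. This article gives a short, self-contained proof of both of their convergence theorems, each from one inequality. Suppose that the penalized functions are coercive, that the majorant curvatures are uniformly positive definite and locally bounded, and that each subspace contains a gradient-related direction. Then the inner algorithm terminates, and under a Kurdyka-Łojasiewicz (KL) inequality its output tends to a critical point as the tolerance vanishes. If the penalty parameters increase to infinity, the tolerances tend to zero, and the penalized functions are eventually convex, then the outer iterates are bounded and their cluster points solve the constrained problem. This last conclusion does not need the KL inequality.

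**Keywords** constrained optimization · exterior penalty method · Majorization-Minimization · subspace acceleration · Kurdyka-Łojasiewicz inequality

## 1 Introduction

Image recovery often calls for minimizing a differentiable function $F$ over a set $C\subseteq\mathbb R^N$ in very high dimension. The method of Chouzenoux, Martin and Pesquet [5] replaces this problem with a sequence of penalized ones, each solved up to a tolerance on the gradient. The inner solver is an MM subspace algorithm [3, 4] whose majorants ignore the constraints that remain satisfied during the step. Two theorems support the method: one on the inner solver [5, Theorem 1] and one on the complete scheme [5, Theorem 2].

Let us first review how the inner solver is analyzed. In [5], two descent lemmas and a boundedness corollary are established, and the conclusion is drawn from [4, Theorem 3]. That theorem has three preliminary lemmas of its own, one of which rests on [3]. Its final step is the summation argument of Łojasiewicz [9], which was carried over to descent methods in [1] and is presented for full-space MM algorithms in [8, Proposition 2.12].

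For the outer loop, the theory of exact subproblem solutions is classical [10, Chap. 10]. With a gradient test, the main issue is boundedness, since a small gradient controls the objective value only once the distance to a solution is known. For a single convex function, the link between small gradients and near-optimality is studied in [2]. In [5], boundedness is obtained by contradiction, through a limit direction of an unbounded subsequence. Feasibility and optimality of cluster points are then proved separately.

Our contribution is a shorter proof of both theorems, with no added hypothesis. It rests on two inequalities.

- Inequality (5) bounds the quadratic model at the accepted step. It gives both the decrease of the objective and the length of the step.
- Inequality (7) bounds the penalized functions on the segment from a feasible point to the outer iterate. At an intermediate point it gives boundedness. At the endpoint it gives feasibility and optimality together.

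The underlying devices are not new. Testing a model along one descent direction is the Cauchy point technique of trust region methods [6], which is used in [5, Lemma 2] and [8, Proposition 2.8]. Confining a point by examining a convex function on a sphere is a classical argument, found for instance in Hjort and Pollard [7, Lemma 2]. The KL step is Łojasiewicz's. What we add is an arrangement that needs a single lemma and, beyond elementary calculus, convexity and compactness, no outside result.

Section 2 sets up the problem. Sections 3 and 4 treat the inner and outer algorithms, and Section 5 compares the proof with earlier ones. Assumptions and theorems carry the same numbers as in [5].

## 2 Considered optimization problem

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm I_N$ for the identity matrix, $\preceq$ for the Loewner order, and $B^\dagger$ for the pseudo-inverse of a matrix $B$.

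**Definition 1** An *exterior penalty function* for a nonempty set $C\subseteq\mathbb R^N$ is a function $R\colon\mathbb R^N\to[0,+\infty)$ whose zero set is $C$.

**Definition 2** A differentiable function $f\colon\mathbb R^N\to\mathbb R$ has a *quadratic tangent majorant* at $x$ with *curvature* $A(x)$, a symmetric positive semidefinite matrix, if

$$(\forall s\in\mathbb R^N)\qquad f(x+s)\le f(x)+\nabla f(x)^\top s+\tfrac12 s^\top A(x)s. \tag{1}$$

### 2.2 Optimization problem

**Assumption 1.** The function $F\colon\mathbb R^N\to\mathbb R$ is differentiable, and $C=\bigcap_{i=1}^r C_i$ is nonempty. Moreover $R=\sum_{i=1}^rR_i$, where each $R_i$ is a differentiable exterior penalty function for $C_i$.

Problem $(\mathcal P)$ is to minimize $F$ over $C$. For $\gamma>0$, the penalized function is $F_\gamma=F+\gamma R$. It agrees with $F$ on $C$ and is nondecreasing in $\gamma$.

**Assumption 2.** At every $x\in\mathbb R^N$, the functions $F,R_1,\dots,R_r$ have quadratic tangent majorants with curvatures $A_F(x),A_{R_1}(x),\dots,A_{R_r}(x)$.

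## 3 Local MM subspace algorithm

Throughout this section, $\gamma>0$ and $x_0\in\mathbb R^N$ are fixed.

### 3.1 Description of the algorithm

For $x\in\mathbb R^N$ and $\mathbf I\subseteq\{1,\dots,r\}$, set

$$V(x)=\{i\mid x\notin C_i\},\qquad A^{(\mathbf I)}(x)=A_F(x)+\gamma\sum_{i\in\mathbf I}A_{R_i}(x).$$

The choice $\mathbf I=\{1,\dots,r\}$ gives a curvature for $F_\gamma$, denoted by $A_{F_\gamma}(x)$. The following scheme is [5, Algorithm 2].

> **Algorithm 1:** $\mathrm{MMS}^{\mathrm{loc}}(x_0,\gamma,\varepsilon)$
>
> For $k=0,1,\dots$, with $g_k=\nabla F_\gamma(x_k)$:
>
> 1. Choose a direction matrix $D_k=[d_k^1,\dots,d_k^{M_k}]\in\mathbb R^{N\times M_k}$ and set $\mathbf I=V(x_k)$.
> 2. Compute $s=-D_k\big[D_k^\top A^{(\mathbf I)}(x_k)D_k\big]^\dagger D_k^\top g_k$.
> 3. If $V(x_k+s)\not\subseteq\mathbf I$, add $V(x_k+s)$ to $\mathbf I$ and go back to step 2.
> 4. Set $x_{k+1}=x_k+s$. If $\|\nabla F_\gamma(x_{k+1})\|<\varepsilon$, stop and return $x_{k+1}$.

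Each rejection in step 3 enlarges $\mathbf I$, so an iteration makes at most $r+1$ trials. The tolerance enters only through the stopping test. We denote by $(x_k)_{k\in\mathbb N}$ the infinite sequence obtained with $\varepsilon=0$.

Starting from $\mathbf I=\{1,\dots,r\}$ in step 1 gives the global algorithm MMS [5, Algorithm 1]. All the proofs below apply to it as well, whether or not the stopping inequality is strict.

### 3.2 Convergence analysis

#### 3.2.1 Assumptions

**Assumption 3.** $F_\gamma$ is coercive.

**Assumption 4.** (i) There is $\eta>0$ such that $A_F(x)\succeq\eta\mathrm I_N$ for all $x\in\mathbb R^N$. (ii) For each nonempty compact set $\mathcal B$, there is $\nu>0$ such that $A_{F_\gamma}(x)\preceq\nu\mathrm I_N$ for all $x\in\mathcal B$.

**Assumption 5.** There are $\mu_0,\mu_1>0$ such that, for all $k\in\mathbb N$,

$$g_k^\top d_k^1\le-\mu_0\|g_k\|^2\quad\text{and}\quad\|d_k^1\|\le\mu_1\|g_k\|.$$

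**Assumption 6.** For each $\tilde x\in\mathbb R^N$, there are $\beta,\zeta>0$ and $\theta\in[0,1)$ such that

$$|F_\gamma(x)-F_\gamma(\tilde x)|\le\zeta\quad\Longrightarrow\quad\|\nabla F_\gamma(x)\|\ge\beta\,|F_\gamma(x)-F_\gamma(\tilde x)|^\theta.$$

We use this last inequality only when $F_\gamma(x)>F_\gamma(\tilde x)$, so the convention for $0^0$ plays no role.

#### 3.2.2 Convergence proof

Under Assumptions 1–5, the set $\mathcal B=\{x\mid F_\gamma(x)\le F_\gamma(x_0)\}$ is compact. Let $\nu$ be the constant that Assumption 4(ii) assigns to it, and let $c=\mu_0^2/(2\nu\mu_1^2)$.

**Lemma 1** *Under Assumptions 1–5, for every $k\in\mathbb N$, we have $x_k\in\mathcal B$ and*

$$F_\gamma(x_k)-F_\gamma(x_{k+1})\ge c\|g_k\|^2, \tag{2}$$

$$\|x_{k+1}-x_k\|\le\tfrac2\eta\|g_k\|. \tag{3}$$

*Proof.* Since $x_0\in\mathcal B$ and (2) keeps the next iterate in $\mathcal B$, we may assume by induction that $x_k\in\mathcal B$. Let $\mathbf I$ and $s$ be the accepted index set and step. Put $A=A^{(\mathbf I)}(x_k)$ and $q(v)=g_k^\top v+\frac12v^\top Av$. Then $\eta\mathrm I_N\preceq A\preceq\nu\mathrm I_N$.

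If $i\notin\mathbf I$, both $x_k$ and $x_{k+1}$ lie in $C_i$. They therefore minimize $R_i$, so that $R_i(x_k)=R_i(x_{k+1})=0$ and $\nabla R_i(x_k)=0$. Adding (1) for $F$ and for the functions $\gamma R_i$ with $i\in\mathbf I$ thus gives

$$F_\gamma(x_{k+1})-F_\gamma(x_k)\le q(s). \tag{4}$$

Because $A$ is positive definite, $D_k^\top AD_k$ has the same range as $D_k^\top$. Step 2 therefore solves the normal equations, and $s$ minimizes $q$ over the range of $D_k$. Comparing $s$ with $td_k^1$ for $t=\mu_0/(\nu\mu_1^2)$, we get

$$q(s)\le q(td_k^1)\le\big(-t\mu_0+\tfrac12t^2\nu\mu_1^2\big)\|g_k\|^2=-c\|g_k\|^2. \tag{5}$$

Together with (4), this is (2). It also shows that $\frac\eta2\|s\|^2-\|g_k\|\|s\|\le q(s)\le0$, which gives (3). □

**Theorem 1** *Suppose that Assumptions 1–5 hold.*

(i) *For every $\varepsilon>0$, Algorithm 1 stops after a finite number $K_\varepsilon$ of iterations.*

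(ii) *If Assumption 6 also holds, then $(x_k)_{k\in\mathbb N}$ converges to a critical point $\widehat x$ of $F_\gamma$, and $x_{K_\varepsilon}\to\widehat x$ as $\varepsilon\to0$.*

*Proof.* (i) Summing (2) gives $c\sum_k\|g_k\|^2\le F_\gamma(x_0)-\min_{\mathcal B}F_\gamma$. Hence $g_k\to0$.

(ii) Let $\widehat x\in\mathcal B$ be a cluster point of $(x_k)_{k\in\mathbb N}$. By (2) and continuity, $\delta_k=F_\gamma(x_k)-F_\gamma(\widehat x)$ is nonincreasing and tends to $0$. Take $\beta,\zeta,\theta$ from Assumption 6 at $\widehat x$. Whenever $\delta_k\le\zeta$,

$$c\beta\|g_k\|\le\int_{\delta_{k+1}}^{\delta_k}t^{-\theta}\,\mathrm dt. \tag{6}$$

This is clear if $g_k=0$. Otherwise $\delta_k>0$ by (2), and the integral is at least

$$\frac{\delta_k-\delta_{k+1}}{\delta_k^{\theta}}\ge\frac{c\|g_k\|^2}{\delta_k^\theta}\ge c\beta\|g_k\|.$$

Since $\int_0^\zeta t^{-\theta}\mathrm dt$ is finite, (6) shows that $\sum_k\|g_k\|<+\infty$. By (3), the sequence $(x_k)_{k\in\mathbb N}$ is Cauchy, so $x_k\to\widehat x$.

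For every $y\in\mathbb R^N$, the majorant of $F_\gamma$ at $x_k$ gives

$$F_\gamma(y)\le F_\gamma(x_k)+g_k^\top(y-x_k)+\tfrac\nu2\|y-x_k\|^2.$$

Letting $k\to+\infty$, we see that $\widehat x$ maximizes $F_\gamma-\frac\nu2\|\cdot-\widehat x\|^2$. Hence $\nabla F_\gamma(\widehat x)=0$.

Finally, if $g_k=0$ for some $k\ge1$, then by (3) the sequence is constant from the first such index on, and $x_{K_\varepsilon}=\widehat x$ for all small $\varepsilon$. Otherwise $K_\varepsilon\to+\infty$ as $\varepsilon\to0$. In both cases $x_{K_\varepsilon}\to\widehat x$. □

## 4 Sequential penalty framework

### 4.1 Inexact exterior penalty method

The complete method is [5, Algorithm 3].

> **Algorithm 2:** $\text{P-MMS}^{\mathrm{loc}}$
>
> For $j=0,1,\dots$, choose any $\mathsf x_j^{(0)}\in\mathbb R^N$ and set $\mathsf x_j=\mathrm{MMS}^{\mathrm{loc}}(\mathsf x_j^{(0)},\gamma_j,\varepsilon_j)$.

Its variant P-MMS calls MMS instead.

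### 4.2 Assumptions

**Assumption 7.** The tolerances $\varepsilon_j$ are positive and tend to $0$. The parameters $\gamma_j$ are positive, nondecreasing, and tend to $+\infty$.

**Assumption 8.** There is $j^*\in\mathbb N$ such that $F_{\gamma_j}$ is convex for all $j\ge j^*$.

### 4.3 Convergence analysis

**Theorem 2** *Suppose that Assumptions 1, 2, 7 and 8 hold, and that Assumptions 3–5 hold for each $F_{\gamma_j}$, with constants that may depend on $j$. Then the sequence $(\mathsf x_j)_{j\in\mathbb N}$ generated by Algorithm 2, or by P-MMS, is well defined and bounded. It therefore has a cluster point, and each of its cluster points solves Problem $(\mathcal P)$.*

*Proof.* By Theorem 1(i), every $\mathsf x_j$ exists and $\|\nabla F_{\gamma_j}(\mathsf x_j)\|\le\varepsilon_j$. Fix $z\in C$. For $j\ge j^*$ and $0<\gamma\le\gamma_j$, we claim that

$$(\forall y\in[z,\mathsf x_j])\qquad F_\gamma(y)\le F_{\gamma_j}(y)\le F(z)+\varepsilon_j\|y-z\|. \tag{7}$$

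The first inequality holds because $R\ge0$. The second is an equality at $y=z$, and at $y=\mathsf x_j$ it follows from the tangent inequality

$$F(z)=F_{\gamma_j}(z)\ge F_{\gamma_j}(\mathsf x_j)+\nabla F_{\gamma_j}(\mathsf x_j)^\top(z-\mathsf x_j).$$

It extends to the whole segment, on which $F_{\gamma_j}$ is convex and the right-hand side of (7) is affine.

By coercivity, there is $\rho>0$ such that $F_{\gamma_0}>F(z)+1$ on the sphere $\|y-z\|=\rho$. Once $j\ge j^*$ and $\varepsilon_j\rho\le1$, inequality (7) with $\gamma=\gamma_0$ prevents the segment from meeting this sphere. Thus $\|\mathsf x_j-z\|<\rho$, and the sequence is bounded.

Let $\mathsf x^*$ be a cluster point. Fix $\gamma>0$, take $y=\mathsf x_j$ in (7), and pass to the limit along a subsequence converging to $\mathsf x^*$:

$$F(\mathsf x^*)+\gamma R(\mathsf x^*)\le F(z). \tag{8}$$

As $\gamma$ is arbitrary, $R(\mathsf x^*)=0$, that is, $\mathsf x^*\in C$. Then (8) reads $F(\mathsf x^*)\le F(z)$, and $z\in C$ was arbitrary. □

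A bounded sequence with a single cluster point converges, so we also recover [5, Corollary 2].

**Corollary 1** *Under the hypotheses of Theorem 2, if $(\mathcal P)$ has a unique solution, then $(\mathsf x_j)_{j\in\mathbb N}$ converges to it.*

**Remark 1**

(i) Theorem 2 is stated in [5] with Assumption 6 as well. Only Theorem 1(i) is used here, so that assumption can be dropped. This could also be deduced from [5, Lemma 2].

(ii) The gradient is not assumed continuous in Assumption 1. This is why criticality in Theorem 1(ii) is derived from the majorant, and not directly from $g_k\to0$.

## 5 Comparison with earlier proofs

The table shows what replaces each part of the original analysis.

| Step | In [4, 5] | Here |
|---|---|---|
| Decrease and step length | Separate computations in [5, Lemmas 1 and 2] and [4, Lemma 4] | The model inequality (5) |
| Termination of the inner solver | Stated with [5, Theorem 1], which invokes the KL theorem of [4] | The sum of (2) |
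| Convergence of the inner iterates | [4, Theorem 3], stated for global majorants and a particular class of objectives | Proved directly from (3) and (6) |
| Boundedness of the outer iterates | Contradiction, normalized subsequence, two lower limits, and an unbounded subset of a level set [5, Lemma 3] | Inequality (7) on one sphere |
| Feasibility and optimality | Two auxiliary bounds and two passages to the limit [5, Theorem 2] | The single limit (8) |

One could instead appeal to general theory, but the estimates above would still be needed. Abstract descent theorems such as those of [1] require descent inequalities of the kind given by Lemma 1. They also contain a localization argument, which Assumption 6 makes unnecessary. The epi-convergence theorem [11, Theorem 7.33] applies to approximate minimizers in value, so the gradient test must first be converted into a bound on values. Inequality (7) and the sphere argument perform that conversion, after which the conclusion takes only the limit (8).

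## 6 Conclusion

Both convergence theorems of [5] follow, under their original hypotheses, from one bound on the quadratic model and one bound along a segment. The proof also separates the roles of those hypotheses. The KL inequality serves only for the convergence of the inner iterates, and convexity serves only to obtain (7). The question raised in [5] of relaxing Assumption 8 by means of the KL property is not addressed here.

## References

1. Absil, P.A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization **16**(2), 531–547 (2005)
2. Auslender, A., Crouzeix, J.P.: Well behaved asymptotical convex functions. Annales de l'Institut Henri Poincaré, Analyse Non Linéaire **6**, 101–121 (1989)
3. Chouzenoux, E., Idier, J., Moussaoui, S.: A Majorize-Minimize strategy for subspace optimization applied to image restoration. IEEE Transactions on Image Processing **20**(6), 1517–1528 (2011)
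4. Chouzenoux, E., Jezierska, A., Pesquet, J.C., Talbot, H.: A Majorize-Minimize subspace approach for $\ell_2-\ell_0$ image regularization. SIAM Journal on Imaging Sciences **6**, 563–591 (2013). Numbering follows arXiv:1112.6272
5. Chouzenoux, E., Martin, S., Pesquet, J.C.: A local MM subspace method for solving constrained variational problems in image recovery. Manuscript, Optimization Online, https://optimization-online.org/2021/09/8595/
6. Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust Region Methods. SIAM (2000)
7. Hjort, N.L., Pollard, D.: Asymptotics for minimisers of convex processes. arXiv:1107.3806
8. Lange, K., Won, J.H., Landeros, A., Zhou, H.: Nonconvex optimization via MM algorithms: convergence theory. arXiv:2106.02805 (2021)
9. Łojasiewicz, S.: Sur les trajectoires du gradient d'une fonction analytique. In: Seminari di Geometria 1982–1983, pp. 115–117. Università di Bologna (1984)
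10. Luenberger, D.G.: Optimization by Vector Space Methods. John Wiley & Sons (1997)
11. Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer (1998)
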